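\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newenvironment{pf}[1][Proof]{\par\noindent{\bf #1:} }{\hfill$\Box$\par\bigskip}
\newcommand{\F}{\mathcal F}
\newcommand{\K}{\mathcal K}
\newcommand{\A}{\mathcal A}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sh}{sh}

\begin{document}

\begin{center}
{\Large\bf MULTI--LEVEL SAMPLING FOR ARBITRARY\\[1mm]
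NESTED FAMILIES OF NONNEGATIVE FUNCTIONS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
An increasing sequence of families of nonnegative integrable functions is
disclosed one level at a time. At each level a weighted sum of samples has to
reproduce all integrals with relative error $\eps\in[0,1)$. The weights may be
recomputed, but every point ever sampled is counted. We show that one randomized
algorithm does this with at most $C(m+u)$ points, with probability at least
$1-e^{-u}$. Here $m$ is the least number of points that suffices at accuracy
$c\eps$ for the current family and every finitely supported measure, and $C,c$
are absolute constants. The bound holds for every fixed sequence of families. If
the levels are chosen from the data, the logarithm of the number of possible
choices is added to $m$. For nested spaces of dimension $N$ we obtain frames with
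bounds $1\pm\eps$ from $O(N/\eps^2)$ samples, Marcinkiewicz--Zygmund inequalities
in $L^p$, $1\le p\le2$, from $O_\eps(N)$ samples, and exact quadrature rules with
nonnegative weights on $O(N)$ nested nodes.
\end{abstract}

\section{Introduction}
\label{sec1}

We consider the choice of sampling points $t_j$ and weights $w_j\ge0$ such that
\begin{equation}
\label{disc}
(1-\eps)\int f\,d\mu\;\le\;\sum_{j=1}^n w_jf(t_j)\;\le\;(1+\eps)\int f\,d\mu
\qquad\mbox{for all }f\in\F_N,
\end{equation}
where $\F_1\subset\F_2\subset\dots$ are families of nonnegative functions which
become known one after the other. Each point stands for a measurement and has to
be paid for. The weights may change from level to level.

The problem arises from the multi--level method of Scherzer and Strohmer
\cite{SS}. They recover a signal of unknown bandwidth by ascending through nested
spaces $X_N$ until the data are explained. They assume that the samples form a
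frame for every space visited, which up to scaling is (\ref{disc}) for
$\F_N=\{|x|^2:x\in X_N\}$, and they list the verification of this assumption among
the problems that precede an implementation. Finitely many samples can satisfy it
only up to a certain level. A method that does not know its final space must
therefore acquire samples on the way. How many more does it need than a method
that is told this space at the outset?

If the whole hierarchy is known in advance, one can look ahead and take a new
optimal set each time the required number of points doubles. This is no longer
possible when the next space is determined a posteriori. For that situation the
methods of Arras, Bachmayr and Cohen \cite{ABC} and of Migliorati \cite{Mig} use
$O(N\log N)$ points in $L^2$, where $N=\dim X_N$; see also \cite{Adc}. For a
single space $O(N/\eps^2)$ points suffice, by the theorem of Batson, Spielman and
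Srivastava \cite{BSS}, but the sampling procedures derived from it in \cite{CD}
are not hierarchical. In $L^1$ the bound $O(N\log N)$ of Talagrand \cite{Tal} for a
single space has recently been made linear \cite{RR}, and linear bounds are now
available for $p\le2$ \cite{Lp}. Online row sampling \cite{CMP} concerns a
different model, in which the points arrive and the functions are fixed.

Our answer does not depend on any structure of the families. Let $m(\F,\eps)$ be
the number of points needed for $\F$ when it is known in advance and the measure
is the least favourable finitely supported one. For every fixed sequence of
families, the number $n_N$ of points that our algorithm has used up to level $N$
satisfies
\begin{equation}
\label{main}
\PP\bigl(n_N>C\,(m(\F_N,c\eps)+u)\bigr)\le e^{-u},\qquad u\ge0,
\end{equation}
with absolute constants $C,c>0$ and for all $0\le\eps<1$. Thus every single--level
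bound that is uniform in the measure carries over to the multi--level problem,
with no logarithmic factor and no additional factor depending on $\eps$. This
covers $L^p$ norms for any $p<\infty$, nonlinear classes of signals, and exact
quadrature. Levels chosen from the data cost in addition the logarithm of the
number of possible choices. The constants are not optimized, and we count samples,
not arithmetic operations.

The algorithm takes a pair of functions which shows that no admissible weights
exist, and draws the next point from the positive part of their difference. In
spirit this resembles Mustafa's construction of $\eps$--nets by sampling from
sets not yet hit \cite{Mus}. The analysis borrows the Poisson representation of
Popov and Teixeira \cite{PT}, the second sample of Vapnik and Chervonenkis
\cite{VC}, a halving argument for partial concept classes \cite{AHHM}, and a
convexity property of Minkowski differences which, to our knowledge, was
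introduced into this subject by Reis and Rothvoss \cite{RR}. We prove what we need
of each.

Section \ref{sec2} contains the algorithm and the main theorem, which is proved in
Section \ref{sec3}. Section \ref{sec4} treats frames, moment problems and $L^p$
norms. In Section \ref{sec5} we reconstruct a signal whose spectrum is built up
from the data, and we show that no deterministic algorithm satisfies
(\ref{main}).

\section{A multi--level algorithm based on violated sampling inequalities}
\label{sec2}

\begin{assumption}
\label{ass}
The measure $\mu$ is $\sigma$--finite on a standard Borel space $\Omega$, and
$0\le\eps<1$. The families $\F_1\subset\F_2\subset\dots$ consist of integrable
functions $f:\Omega\to[0,\infty)$, defined at every point.
\end{assumption}

We write $\mu(f)=\int f\,d\mu$ and $a_+=\max(a,0)$. By $\cone\F$ we denote the set
of finite linear combinations of elements of $\F$ with nonnegative coefficients.
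The points $t_1,\dots,t_n$ {\em discretize} $\F$ if there are weights $w_j\ge0$ for
which the inequalities (\ref{disc}) hold on $\F$. The benchmark for our algorithm
is the following number.

\begin{definition}
\label{defm}
$m(\F,\eps)$ is the least positive integer $m$, or $\infty$, such that for all $M$,
all $t_1,\dots,t_M\in\Omega$ and all $w\in[0,\infty)^M$ there is
$w'\in[0,\infty)^M$ with at most $m$ nonzero entries and
\[
\Bigl|\sum_j(w_j'-w_j)f(t_j)\Bigr|\le\eps\sum_jw_jf(t_j)
\qquad\mbox{for all }f\in\F .
\]
\end{definition}

A failure of (\ref{disc}) can always be traced to two functions.

\begin{lemma}
\label{lecert}
If $t_1,\dots,t_n$ do not discretize $\F$, then there are $g^+,g^-\in\cone\F$ with
\begin{equation}
\label{cert}
g^+(t_j)\le g^-(t_j)\quad(1\le j\le n),\qquad
\mu(g^+-g^-)>\eps\,\mu(g^++g^-).
\end{equation}
\end{lemma}

\begin{pf}
Points at which all of $\F$ vanishes may be ignored. Each of the other weights is
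bounded by one of the inequalities (\ref{disc}). By compactness, finitely many of
these inequalities already have no solution $w\ge0$. Farkas' lemma gives
nonnegative combinations $g^\pm$ of the functions involved such that $g^+\le g^-$
at all points and $(1-\eps)\mu(g^+)>(1+\eps)\mu(g^-)$.
\end{pf}

\begin{algorithm}
\label{alg}
Start with no points and with $N=1$.
\begin{description}
\item[At level $N$:] As long as the current points $t_1,\dots,t_n$ do not
discretize $\F_N$, choose any $g^+,g^-\in\cone\F_N$ satisfying (\ref{cert}), and
draw $t_{n+1}$ with $\mu$--density proportional to $(g^+-g^-)_+$.
\item[From level $N$ to level $N+1$:] Once the points discretize $\F_N$, denote
their number by $n_N$ and return weights satisfying (\ref{disc}). Keep all points
and receive $\F_{N+1}$.
\end{description}
\end{algorithm}

We put $n_N=\infty$ if level $N$ is never completed. The pair $g^\pm$, and also the
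next family, may depend on the points drawn so far, for instance through the
values of a signal measured there. All such choices are assumed to be measurable.
Any further independent randomness, such as noise, is fixed by conditioning. For
countable families a measurable choice of $g^\pm$ always exists, because
(\ref{cert}) survives when the coefficients of $g^+$ are rounded down, and those of
$g^-$ up, to nearby rationals. The families in our applications may be replaced by
countable dense subfamilies.

Note that (\ref{disc}) holds with certainty at every completed level. Only the
number of points is in question.

\begin{theorem}
\label{thmain}
There are absolute constants $C,c>0$ with the following property. Let Assumption
\ref{ass} hold, let $u\ge0$, and let $\F$ be a fixed family of nonnegative
integrable functions with $m(\F,c\eps)<\infty$. The probability that Algorithm
\ref{alg} draws more than $C(m(\F,c\eps)+u)$ points at levels with
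$\F_N\subset\F$ is at most $e^{-u}$. In particular:
\begin{enumerate}
\item[(i)] If the sequence $(\F_N)$ is fixed and $m(\F_N,c\eps)<\infty$, then
(\ref{main}) holds, and $\EE\,n_N\le2C\,m(\F_N,c\eps)$.
\item[(ii)] Suppose that the families used up to level $N$ are always contained
in one member of a fixed list of $\Gamma$ families $\F$, each with
$m(\F,c\eps)\le m$. Then $\PP(n_N>C(m+\ln\Gamma+u))\le e^{-u}$.
\end{enumerate}
\end{theorem}

By Definition \ref{defm}, a method that selects its points from the support of
$\mu$ needs $m(\F_N,\eps)$ of them for some $\mu$, even if it knows $\F_N$
beforehand. So, as a bound valid for all measures, the estimate in (i) can be
improved only in the two constants.

\section{Termination of the multi--level algorithm}
\label{sec3}

We shall realize the algorithm on a Poisson process. A long run then produces a
large region which contains no point of the process. We show that such a region is
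unlikely, in terms of a combinatorial dimension, and finally bound this dimension
by $m(\F,c\eps)$.

\subsection{Level sets of functions in a cone}

A {\em cone} is a set $\K$ of nonnegative functions on $\Omega$ which is closed
under sums and under multiplication by nonnegative numbers. For
$z=(t,h)\in\Omega\times(0,\infty)$ we put $g[z]=g(t)/h$. Let $0<\eta\le1$.

\begin{definition}
A set $\A$ of functions {\em $\eta$--shatters} a finite set
$Z\subset\Omega\times(0,\infty)$ if for each $J\subset Z$ there is $g\in\A$ with
$g[z]\ge1+\eta$ on $J$ and $g[z]\le1$ on $Z\setminus J$. The supremum of the sizes
of the sets that are $\eta$--shattered by $\K$ is denoted by $v(\K,\eta)$. A set
$D$ {\em fits $g$ on $Z$} if
\[
\{z\in Z:g[z]\ge1+\eta\}\subset D\subset\{z\in Z:g[z]>1\}.
\]
\end{definition}

In this subsection $v\ge\max(1,v(\K,\eta))$ is finite, and
$\ell(M)=2v\ln^2(eM/v)$ for $M\ge v$. The first lemma follows the halving argument
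of \cite{AHHM}.

\begin{lemma}
\label{lefit}
If $|Z|\le M$ and $M\ge v$, there is a collection of at most $e^{\ell(M)}$ sets such
that every $g\in\K$ is fitted on $Z$ by one of them.
\end{lemma}

\begin{pf}
The number of subsets of $Z$ with at most $k$ elements is at most
$(M/v)^k(1+v/M)^M\le(M/v)^ke^v$. For $\A\subset\K$ let $\sh\A$ be the number of
subsets of $Z$ that $\A$ $\eta$--shatters. Then $\sh\K\le(eM/v)^v$, and $\sh\A\ge1$
if $\A\ne\emptyset$. For $z\in Z$ put
\[
\A_0=\{g\in\A:g[z]\le1\},\qquad \A_1=\{g\in\A:g[z]\ge1+\eta\}.
\]
A set shattered by $\A_0$ or $\A_1$ does not contain $z$. If it is shattered by
both, then its union with $\{z\}$ is shattered by $\A$. Hence
$\sh\A\ge\sh\A_0+\sh\A_1$.

Given $g$, start with $\A=\K$ and run through $Z$ in a fixed order. At $z$ let
$b\in\{0,1\}$ maximize $\sh\A_b$, with $b=0$ in a tie. If $g\in\A_{1-b}$, call $z$
exceptional, give it the label $1-b$, and replace $\A$ by $\A_{1-b}$. Otherwise give
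it the label $b$. The set of points labelled $1$ fits $g$, and it is determined by
the set of exceptional points. Each exceptional point at least halves $\sh\A$, and
$g$ stays in $\A$. So there are at most $k=v\log_2(eM/v)$ exceptional points, and
$k\ln(M/v)+v\le\ell(M)$.
\end{pf}

This bound depends on $|Z|$, which would lead to a logarithmic factor in
(\ref{main}). For a cone, $|Z|$ can be replaced by
\[
s_Z(g)=\sum_{z\in Z}\min(g[z]^2,1).
\]

\begin{lemma}
\label{lecont}
Let $Z$ be finite and $S\ge v$. Let $g$ be a random element of $\K$ with
$s_Z(g)\le S$, and put $U(g)=\{z\in Z:g[z]\ge1+\eta\}$. Then there is a nonrandom set
$D\subset Z$ with $|D|\le S$ and $\PP(U(g)\subset D)\ge e^{-40\ell(S)}$.
\end{lemma}

\begin{pf}
Let $\pi(S)$ be the infimum, over all such random elements, of
$\max_{|D|\le S}\PP(U(g)\subset D)$. Then $\pi(S)=1$ for $S\ge|Z|$. We claim that
\begin{equation}
\label{rec}
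\pi(S)\ge\pi(4S)^{1/2}e^{-\ell(4S)} .
\end{equation}
We may assume $\pi(4S)>0$. Let $g'$ be an independent copy of $g$. Then $g+g'\in\K$,
$s_Z(g+g')\le4S$ and $U(g)\cup U(g')\subset U(g+g')$. So there is a set $D$ with
$|D|\le4S$ and
\[
\PP(U(g)\subset D)^2\ge\PP(U(g+g')\subset D)\ge\pi(4S).
\]
By Lemma \ref{lefit} there is $D'\subset D$ such that, with probability at least
$\pi(4S)^{1/2}e^{-\ell(4S)}$, both $U(g)\subset D$ and $D'$ fits $g$ on $D$. On this
event $U(g)\subset D'$ and $|D'|\le s_Z(g)\le S$. This proves (\ref{rec}). Iteration
gives
\[
-\ln\pi(S)\le\sum_{k\ge1}2^{1-k}\ell(4^kS)
\le\ell(S)\sum_{k\ge1}2^{1-k}(1+k\ln4)^2\le40\,\ell(S).
\]
\end{pf}

\subsection{The number of random corrections}

\begin{proposition}
\label{prrun}
For each $\alpha\in(0,1]$ there is a constant $C_\alpha$ with the following
property. Let $\K$ be a cone of integrable functions, and let
$\max(1,v(\K,\alpha/16))\le v<\infty$. Consider a procedure which, having drawn
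$t_1,\dots,t_{i-1}$, either stops or selects $\gamma_i^+,\gamma_i^-\in\K$ with
\begin{equation}
\label{gap}
\gamma_i^+(t_j)\le\gamma_i^-(t_j)\quad(j<i),\qquad
\mu(\gamma_i^+-\gamma_i^-)\ge\alpha\,\mu(\gamma_i^+)>0,
\end{equation}
and draws $t_i$ with density proportional to $(\gamma_i^+-\gamma_i^-)_+$. Then for
$u\ge0$ it draws more than $C_\alpha(v+u)$ points with probability at most $e^{-u}$.
\end{proposition}

\begin{pf}
Put $\eta=\alpha/16$. Scale each pair so that $q_i=(\gamma_i^+-\gamma_i^-)_+$ has
integral one. Then $1\le\mu(\gamma_i^+)\le1/\alpha$. Fix an integer
$n\ge\max(v,200/\alpha)$, and let $\mathcal R$ be the event that at least $n$ points
are drawn.

{\em Step 1: realization on a Poisson process.} Let $Z$ be a Poisson process on
$\Omega\times(0,\infty)$ with intensity $2\,d\mu\,dh$. Independent fair coins split
it into two independent Poisson processes $\Pi$ and $\Pi'$ of intensity $d\mu\,dh$.

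If $q$ is a probability density, the numbers $h/q(t)$, for $(t,h)\in\Pi$ with
$q(t)>0$, form a Poisson process of rate one, and their marks $t$ are independent
with density $q$. Thus the smallest of these numbers, $\xi$, is standard
exponential, and its mark is an independent draw from $q$. Remove the corresponding
point and replace every other point $(t,h)$ by $(t,h-\xi q(t))$. By lack of memory
the result is a Poisson process of intensity $d\mu\,dh$, independent of $\xi$ and
its mark. This is the construction of \cite{PT}.

We use it to draw $t_1,t_2,\dots$ in turn, and put $H_i=\sum_{k\le i}\xi_kq_k$.
Given $\mathcal R$ and $t_1,\dots,t_n$, the numbers $\xi_1,\dots,\xi_n$ are
independent standard exponentials. Given these as well, $\Pi$ consists of the $n$
points $(t_i,H_i(t_i))$ and of a Poisson process on $\{h>H_n(t)\}$.

On $\mathcal R$ define $G^\pm=\sum_{i\le n}\xi_i\gamma_i^\pm\in\K$. We have
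$G^+-G^-\le H_n$ everywhere, and $(G^+-G^-)(t_i)\le H_i(t_i)$ by (\ref{gap}). Hence
\begin{equation}
\label{empty}
G^+[z]\le G^-[z]+1\qquad\mbox{for all }z\in\Pi .
\end{equation}

{\em Step 2: the second process.} Put $S=36n/\alpha$ and
\[
W=\{z\in Z:\ (1+\eta)^4(G^-[z]+2)\le G^+[z]\le8/\alpha\}.
\]
Let $\mathcal B\subset\mathcal R$ be the event on which (\ref{empty}) holds,
$s_Z(G^+)\le S$, and $|W|\ge\alpha n/16$. We show that
\begin{equation}
\label{half}
\PP(\mathcal B)\ge\tfrac12\,\PP(\mathcal R).
\end{equation}
Given $\mathcal R$, Chebyshev's inequality yields $n/2\le\sum\xi_i\le2n$, and hence
$n/2\le\mu(G^+)\le2n/\alpha$, except with probability $4/n$. Condition on values of
the $t_i$ and $\xi_i$ for which this holds. Since
$\int_0^\infty\min(a^2/h^2,1)\,dh=2a$ for $a\ge0$, the conditional mean of $s_Z(G^+)$
is at most $n+4\mu(G^+)\le S/4$. So $s_Z(G^+)>S$ has probability at most $1/4$.

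The inequalities defining $W$ describe the region
\[
\tfrac{\alpha}{8}\,G^+(t)\le h\le\tfrac12\bigl((1+\eta)^{-4}G^+(t)-G^-(t)\bigr).
\]
As $(1+\eta)^{-4}\ge1-\alpha/4$ and $\mu(G^-)\le(1-\alpha)\mu(G^+)$, its measure is at
least $\alpha\mu(G^+)/4\ge\alpha n/8$. The process $\Pi'$ is independent of this
region. By Chebyshev's inequality it has fewer than $\alpha n/16$ points there with
probability at most $32/(\alpha n)$. The three exceptional probabilities add up to
less than $1/2$, which proves (\ref{half}).

{\em Step 3: the coins.} Now fix $Z$, so that only the coins are random, and suppose
that $\beta=\PP(\mathcal B\mid Z)>0$. On $\mathcal B$ the set $\{z\in Z:G^+[z]\ge1\}$
is finite. So it lies in a fixed finite set $Z_0\subset Z$ on a part of $\mathcal B$
of probability at least $\beta/2$. Apply Lemma \ref{lecont} to $Z_0$ and to $G^+$
conditioned on this part. We obtain a fixed set $D$ with $|D|\le S$ which contains
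$\{z\in Z:G^+[z]\ge1+\eta\}$, and therefore $W$, on a part of $\mathcal B$ of
probability at least $\frac\beta2e^{-40\ell(S)}$.

Let $k_0$ be the least integer with $(1+\eta)^{k_0}\ge8/\alpha$, and put
\[
Z^*=\{(t,(1+\eta)^kh):\ (t,h)\in D,\ 0\le k\le k_0\},\qquad S^*=(k_0+1)S .
\]
By Lemma \ref{lefit} there is a further part $\mathcal E$, of probability at least
$\frac\beta2e^{-42\ell(S^*)}$, on which $G^+$ and $G^-$ are fitted on $Z^*$ by two
fixed sets. If one set fits both $G$ and $\tilde G$ on $Z^*$, then
$\tilde G[z]\le(1+\eta)^k$ implies $G[z]<(1+\eta)^{k+1}$ for $z\in D$ and
$0\le k\le k_0$. Consequently
\begin{equation}
\label{close}
\tilde G[z]\le\lambda\ \Longrightarrow\ G[z]<(1+\eta)^2\lambda
\qquad(z\in D,\ 1\le\lambda\le8/\alpha),
\end{equation}
and the same holds with $G$ and $\tilde G$ interchanged.

Fix one outcome in $\mathcal E$, with functions $\tilde G^\pm$ and set $\tilde W$.
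Let $G^\pm$ belong to any outcome in $\mathcal E$, let $z\in\tilde W$, and put
$y=\tilde G^-[z]$. Taking $\lambda=y+1$ in (\ref{close}) gives
$G^-[z]<(1+\eta)^2(y+1)$. Taking $\lambda=(1+\eta)^2(y+2)$ in the interchanged form
gives $G^+[z]>(1+\eta)^2(y+2)$, because $\tilde G^+[z]\ge(1+\eta)^4(y+2)$. So
$G^+[z]>G^-[z]+1$, and $z\notin\Pi$ by (\ref{empty}).

Thus on $\mathcal E$ the coins send every point of the fixed set $\tilde W$ to $\Pi'$.
Hence $\PP(\mathcal E\mid Z)\le2^{-\alpha n/16}$. This bounds $\beta$ independently
of $Z$, and (\ref{half}) gives
\[
\PP(\mathcal R)\le4\exp\bigl(84\,v\ln^2(eS^*/v)-\alpha n/24\bigr).
\]
The ratio $S^*/n$ depends only on $\alpha$. So the right side is at most $e^{-u}$
whenever $n\ge C_\alpha(v+u)$ with $C_\alpha$ large enough.
\end{pf}

\subsection{Comparison with the single--level optimum}

Proposition \ref{prrun} applies to the pairs (\ref{cert}) with $\alpha=\eps$, but
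its constant then depends on $\eps$. To avoid this we pass to another cone. Let
$\K_\eps(\F)$ consist of all finite sums of functions
\begin{equation}
\label{gen}
2|a|+a+\eps g,\qquad a=g^+-g^-,\quad g=g^++g^-,\quad g^\pm\in\cone\F .
\end{equation}
It also contains $2|a|-a+\eps g$ and $\eps g$, as one sees by interchanging $g^+$
and $g^-$ or by replacing both by $g/2$.

\begin{proposition}
\label{prdim}
For each $\eta\in(0,1]$ there are $C'_\eta,c_\eta>0$ such that, for every family
$\F$ of nonnegative functions and every $\eps\in[0,1)$,
\[
v(\K_\eps(\F),\eta)\le C'_\eta\,m(\F,c_\eta\eps).
\]
\end{proposition}

\begin{pf}
Put $\theta=\eta/20$, $\kappa=\eta^2/800$, $c_\eta=\kappa\theta/8$ and
$m=m(\F,c_\eta\eps)$. Let $z_j=(t_j,h_j)$, $1\le j\le M$, be $\eta$--shattered by
$\K_\eps(\F)$. We may assume $M\ge m$. We identify a function $f$ with the vector
$(f[z_j])_j\in\R^M$, and write $\one=(1,\dots,1)$ and $B=[-1,1]^M$.

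The cone contains every vector $b\in[1,1+\eta]^M$. Indeed, for $y\in\R^M$ the
shattering function $f$ which is large exactly where $y_j>0$ satisfies
$\ip yf\ge\ip yb$. So no hyperplane strictly separates $b$ from the convex hull of
the $2^M$ shattering functions.

{\em Step 1: a covering of the cube.} For a large number $R$ let
\[
L=\{w\in RB:\ |\ip wf|\le\theta\eps\ip\one f\mbox{ for all }f\in\F\},
\qquad Q=\theta B+L .
\]
Both sets are compact, convex and symmetric. Let $w\in[0,4]^M$. Definition
\ref{defm}, applied to the weights $w_j/h_j$, gives $w'\ge0$ with at most $m$ nonzero
entries and $|\ip{w-w'}f|\le\frac\kappa2\theta\eps\ip\one f$ for $f\in\F$. Each
coordinate is positive for some $f\in\F$, since the points are shattered. So $w'$ is
bounded independently of $w$, and we may fix $R$ such that always
$w-w'\in\frac\kappa2L$. In particular $w'\in\frac4\theta Q$.

By the usual comparison of volumes, the intersection of $\frac4\theta Q$ with a
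coordinate subspace of dimension $m$ is covered by $(1+16/(\theta\kappa))^m$
translates of $\frac\kappa2Q$. Hence $[0,4]^M$, and with it $2B$, is covered by $\nu$
translates of $\kappa Q$, where
\begin{equation}
\label{cover}
\ln\nu\le m\ln\frac{17eM}{\theta\kappa m}.
\end{equation}
Since $L\subset Q$, it follows that $\vol(2B+L)\le\nu(1+\kappa)^M\vol Q$.

{\em Step 2: a volume estimate.} Here we adapt the idea of \cite{RR}. For
$s\in[0,\infty)^M$ put
\[
K(s)=L+\prod_j[-s_j,s_j],\qquad V(s)=\vol\{b:\ b+(1-\theta)B\subset K(s)\}.
\]
The function $V$ is convex in each variable $s_j$. To see this, let $e_j$ be the
$j$--th unit vector, let $K_0$ be $K(s)$ with $s_j=0$, and fix a line $b+\R e_j$. For
$y\in(1-\theta)B$ the set $\{\tau:b+y+\tau e_j\in K_0\}$ is empty or an interval
$[\tau_0(y),\tau_1(y)]$. If it is empty for some $y$, the line contributes nothing to
$V$, whatever $s_j$ is. Otherwise it contributes the length
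$(\inf\tau_1-\sup\tau_0+2s_j)_+$, which is convex in $s_j$.

Let $r$ be uniformly distributed on $\{-1,1\}^M$. Jensen's inequality, applied in one
variable at a time, gives $\EE V(\one+r)\ge V(\one)\ge\vol Q$. On the other hand
$V(\one+r)\le\vol(2B+L)$. So $V(\one+r)>0$ with probability at least
$\nu^{-1}e^{-\kappa M}$. In that case the set whose volume is $V(\one+r)$ is nonempty,
convex and symmetric, so it contains $0$. This means
$(1-\theta)B\subset K(\one+r)$. Comparing support functions at $a$, for $a$ and $g$ as
in (\ref{gen}), we obtain
\begin{equation}
\label{abs}
\ip r{|a|}\ge-\theta\,\ip\one{|a|+\eps g}.
\end{equation}

{\em Step 3: choice of the signs.} By Step 1 there is a set $\mathcal G$ of sign
vectors, of probability $\beta\ge\nu^{-2}e^{-\kappa M}$, which satisfy (\ref{abs}) and
lie in one translate of $\kappa Q$. Let $\bar r$ be their average, and let
$\|\cdot\|$ be the Euclidean norm. By Jensen's inequality,
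$e^{\|\bar r\|^2}\le\beta^{-1}\EE e^{\ip{\bar r}r}\le\beta^{-1}e^{\|\bar r\|^2/2}$.
Thus
\begin{equation}
\label{mean}
\|\bar r\|^2\le4\ln\nu+2\kappa M .
\end{equation}
Choose $r\in\mathcal G$ with $\ip r\one\le\ip{\bar r}\one$. Note that
$r-\bar r\in2\kappa Q$. The vector $\gamma=(1+\frac\eta2)\one-\frac\eta2r$ belongs to
the cone, and
\begin{equation}
\label{upper}
\ip r\gamma\le\tfrac32\sqrt M\,\|\bar r\|-\tfrac\eta2M .
\end{equation}

Write $\gamma=\sum_k(2|a_k|+a_k+\eps g_k)=2\phi+\psi$, where $\phi=\sum|a_k|$,
$g=\sum g_k$ and $\psi=\sum a_k+\eps g$. In every coordinate
$|\psi|\le\phi+\eps g\le\gamma\le2$. Hence (\ref{abs}) gives $\ip r\phi\ge-2\theta M$.
For $w\in L$ we have $|\ip w\psi|\le\theta\eps(1+\eps)\ip\one g\le4\theta M$, and so
$|\ip w\psi|\le6\theta M$ for $w\in Q$. Therefore
\[
\ip r\gamma=2\ip r\phi+\ip{r-\bar r}\psi+\ip{\bar r}\psi
\ge-4\theta M-12\kappa\theta M-2\sqrt M\,\|\bar r\| .
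\]
As $4\theta+12\kappa\theta\le\eta/4$, comparison with (\ref{upper}) shows
$\|\bar r\|\ge\eta\sqrt M/14$. Together with (\ref{mean}) and (\ref{cover}) this gives
\[
\frac{\eta^2}{1600}\,\frac Mm\le\ln\Bigl(\frac{17e}{\theta\kappa}\,\frac Mm\Bigr).
\]
So $M/m$ is bounded by a constant depending only on $\eta$.
\end{pf}

\begin{pf}[Proof of Theorem \ref{thmain}]
Stop the algorithm as soon as the current family is not contained in $\F$. For each
pair $g^\pm$ chosen before, let $a=g^+-g^-$, $g=g^++g^-$ and
\[
\gamma^+=3\,(2|a|+a+\eps g),\qquad \gamma^-=(2|a|-a+\eps g)+2\eps g .
\]
Both functions lie in $\K_\eps(\F)$. Their difference is $8a_+$, which vanishes at all
earlier points and is proportional to the density used by the algorithm. Since
$2|a|+a=4a_+-a$ and $\mu(a)>\eps\mu(g)$, we have $0<\mu(\gamma^+)\le12\mu(a_+)$. So
(\ref{gap}) holds with $\alpha=2/3$, whatever the value of $\eps$. The first assertion
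now follows from Proposition \ref{prrun} and from Proposition \ref{prdim} with
$\eta=1/24$. For (i) take $\F=\F_N$ and integrate over $u$. For (ii) replace $u$ by
$u+\ln\Gamma$ and sum over the list.
\end{pf}

\section{The multi--level algorithm for frames and moment problems}
\label{sec4}

Let $\varphi_1,\varphi_2,\dots$ be a fixed sequence of real or complex functions,
disclosed one at a time, and let $X_N$ be the span of the first $N$ of them. The real
parts of the elements of $X_N$ form a real space $Y_N$ of dimension at most $2N$. From
now on $C$ denotes various absolute constants, and $C_\eps$ constants depending only
on $\eps$.

\subsection{Frames of reproducing kernels}

Let the $\varphi_i$ be linearly independent in $L^2(\mu)$, and let $K_t^N$ be the
reproducing kernel of $X_N$. We use the following theorem of Batson, Spielman and
Srivastava \cite{BSS}. If $y_j\in\R^k$ satisfy $\sum y_jy_j^T=I$ and $b>1$, then there
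are $s_j\ge0$, at most $\lceil bk\rceil$ of them nonzero, such that the spectrum of
$\sum s_jy_jy_j^T$ lies between $1$ and $(\sqrt b+1)^2/(\sqrt b-1)^2$. We apply this to
$Y_N$, with the inner product of a finitely supported measure and with $b=4/\eps^2$.
After rescaling the weights we obtain
\begin{equation}
\label{m2}
m(\{|x|^2:x\in X_N\},\eps)\le\lceil8N/\eps^2\rceil .
\end{equation}
Theorem \ref{thmain} shows that this order is kept, in both $N$ and $\eps$.

\begin{corollary}
\label{coframe}
Let $0<\eps<1$ and $\F_N=\{|x|^2:x\in X_N\}$. At each level Algorithm \ref{alg}
returns, almost surely, a frame $\{\sqrt{w_j}K^N_{t_j}\}_{j\le n_N}$ for $X_N$ with
bounds $1-\eps$ and $1+\eps$. For each $N$ we have $n_N\le C(N/\eps^2+u)$ with
probability at least $1-e^{-u}$.
\end{corollary}

The weights of level $N$ serve all the spaces $X_1,\dots,X_N$ at once, which is the
situation assumed in \cite{SS}. General moments $\ip x{g_t}$ are included whenever
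$\int|\ip x{g_t}|^2d\mu(t)=\|x\|^2$, by identifying $x$ with the function
$t\mapsto\ip x{g_t}$.

\subsection{Exact moments}

The case $\eps=0$ gives atomic solutions of a growing moment problem on nested sets
of nodes.

\begin{corollary}
\label{coquad}
Let the $\varphi_i$ be real and integrable, let $\eps=0$, and let
$\F_N=\{(\varphi_i)_+,(-\varphi_i)_+:i\le N\}$. At each level Algorithm \ref{alg}
returns, almost surely, weights $w_j\ge0$ with
\[
\sum_{j\le n_N}w_j\varphi_i(t_j)=\int\varphi_i\,d\mu\qquad(1\le i\le N).
\]
For each $N$ we have $n_N\le C(N+u)$ with probability at least $1-e^{-u}$.
\end{corollary}

\begin{pf}
Carath\'eodory's theorem for cones in $\R^{2N}$ gives $m(\F_N,0)\le2N$.
\end{pf}

\subsection{Marcinkiewicz--Zygmund inequalities}

\begin{corollary}
\label{colp}
Let $1\le p\le2$, $0<\eps<1$, $\varphi_i\in L^p(\mu)$ and $\F_N=\{|x|^p:x\in X_N\}$. At
each level Algorithm \ref{alg} returns, almost surely, weights with
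\[
(1-\eps)\|x\|_p^p\le\sum_{j\le n_N}w_j|x(t_j)|^p\le(1+\eps)\|x\|_p^p
\qquad(x\in X_N).
\]
For each $N$ we have $n_N\le C_\eps N+Cu$ with probability at least $1-e^{-u}$.
\end{corollary}

\begin{pf}
By Theorem \ref{thmain} it suffices to know that
\begin{equation}
\label{mp}
m(\F_N,\eps)\le C_\eps N\qquad(0<\eps<1).
\end{equation}
Single--level bounds of this kind are the subject of \cite{RR,Lp}. For completeness we
derive (\ref{mp}) from Section \ref{sec3}.

Let $\F^0$ consist of the positive and negative parts of a basis of $Y_N$, and put
$\K=\K_0(\F^0)$. This cone contains $|y|$ for all $y\in Y_N$. Since $m(\F^0,0)\le4N$,
Proposition \ref{prdim} gives $v(\K,\eta)\le4C'_\eta N$.

Let $g\in\cone\F_N$. On any finite set, $g^{1/p}$ is a limit of elements of $\K$.
Indeed, $|x|^p$ is a constant multiple of
$\int_0^{2\pi}|{\rm Re}(e^{i\vartheta}x)|^p\,d\vartheta$, so $g$ is a limit of sums
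$\sum|y_k|^p$ with $y_k\in Y_N$. This settles $p=1$. For $1<p\le2$ the function
$(\sum|y_k|^p)^{1/p}$ is a constant multiple of $\EE|\sum\zeta_ky_k|$, where the
$\zeta_k$ are independent standard symmetric $p$--stable variables.

Now $(1+\eta)^{1/p}\ge\sqrt{1+\eta}>1+\eta/3$. So if $\cone\F_N$ $\eta$--shatters the
points $(t_j,h_j)$, then $\K$ $(\eta/3)$--shatters the points
$(t_j,\lambda h_j^{1/p})$ for $\lambda>1$ close to $1$. Hence
$v(\cone\F_N,\eta)\le4C'_{\eta/3}N$. Run the algorithm for the single family $\F_N$ and
a finitely supported measure. By Proposition \ref{prrun} with $\alpha=\eps$ and $u=1$,
it stops after at most $C_\eps N$ points with positive probability. This proves
(\ref{mp}).
\end{pf}

\section{Reconstructing a signal of unknown spectrum from noisy samples}
\label{sec5}

In several variables a spectrum can grow in many directions, and it is natural to let
the data decide among them. Let $\mu$ be Lebesgue measure on $[0,1)^d$. Start with
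$\Lambda_1=\{0\}\subset\mathbb Z^d$. Form $\Lambda_{N+1}$ by adding a new frequency at
distance one from $\Lambda_N$, selected by any measurable rule from the points and data
obtained so far. Let $X_N$ be the space of trigonometric polynomials with frequencies
in $\Lambda_N$.

The data are numbers $y_j^\delta$ with $|y_j^\delta-x_*(t_j)|\le\delta$, where $x_*$ is
bounded and measurable. We write $\|\cdot\|_\infty$ for the supremum norm. With the
weights of level $N$, let $x_N^\delta$ minimize $\sum_jw_j|x(t_j)-y_j^\delta|^p$ over
$x\in X_N$.

\begin{theorem}
\label{thspec}
Let $1\le p\le2$ and $0<\eps\le1/2$, and run Algorithm \ref{alg} with
$\F_N=\{|x|^p:x\in X_N\}$. With probability at least $1-e^{-u}$ we have, for all $N$
simultaneously,
\begin{gather*}
n_N\le C_\eps N+C(N\ln(2d)+u),\\
\|x_*-x_N^\delta\|_p\le7\inf_{x\in X_N}\|x_*-x\|_\infty+6\delta .
\end{gather*}
For $p=2$ one may take $C_\eps=C/\eps^2$.
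\end{theorem}

\begin{pf}
A spanning tree of $\Lambda_N$ is traversed by a walk of $2N-2$ steps from the origin.
So there are at most $(2d)^{2N}$ possible sets $\Lambda_N$. Apply Theorem
\ref{thmain}(ii), with (\ref{m2}) or (\ref{mp}) and with $u+N$ in place of $u$. Since
$\sum_{N\ge1}e^{-N}<1$, the first estimate follows.

The constants belong to $X_N$, so $\sum w_j\le1+\eps$. For $x\in X_N$, the lower
inequality in (\ref{disc}), the triangle inequality and the minimality of $x_N^\delta$
give
\[
\|x_N^\delta-x\|_p\le2\Bigl(\frac{1+\eps}{1-\eps}\Bigr)^{1/p}
\bigl(\|x_*-x\|_\infty+\delta\bigr)\le6\bigl(\|x_*-x\|_\infty+\delta\bigr).
\]
This implies the second estimate.
\end{pf}

The error bound does not increase with $N$. Overestimating the level therefore costs
samples but does not spoil the bound. For $p=2$ the operator
$T_Nx=(\sqrt{w_j}\,x(t_j))_j$ satisfies $\|I-T_N^*T_N\|\le\eps$ on $X_N$. Each
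Landweber--Richardson step thus reduces the distance to $x_N^\delta$ at least by the
factor $\eps$, at every level.

We end with an example which shows that random points are necessary, and that some
restriction on a data--dependent choice of levels is necessary too.

\begin{proposition}
\label{prlow}
Let $1\le p\le2$ and $0<\eps<1$, and let $\mu$ be Lebesgue measure on $[0,1)$. Consider
any method which at level $N$, knowing only $\varphi_1,\dots,\varphi_N$, adds finitely
many points so as to discretize $\{|x|^p:x\in X_N\}$. Let $\varphi_N$ be the $N$--th
Rademacher function, changed to $0$ at the points chosen at earlier levels. Then the
method adds at least $\frac{1-\eps}{1+\eps}N^{p/2}$ new points at level $N$.
\end{proposition}

\begin{pf}
The function $\varphi_N$ has norm one and vanishes at the old points, and
$|\varphi_N|=1$ elsewhere. So the weights of the new points add up to at least
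$1-\eps$. For a new point $t$ let $x=\sum_{i\le N}\varphi_i(t)\varphi_i$. Then $x(t)=N$
and $\|x\|_p\le\|x\|_2=\sqrt N$. Hence the weight of $t$ is at most
$(1+\eps)N^{-p/2}$.
\end{pf}

For a deterministic method the sequence constructed in Proposition \ref{prlow} is a
fixed one. On it that method uses at least a constant multiple of $N^{1+p/2}$ points up
to level $N$, for fixed $\eps$, whereas Algorithm \ref{alg} uses $O(N)$ in expectation.

\end{document}
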